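# The trade-off between quality of hypotheses and learning power

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many inference classes arise from Gold's identification in the limit by a demand on the intermediate hypotheses, such as totality, consistency or conformity. These demands have been compared one pair at a time. Zilles found the resulting hierarchy again in uniform learning and suggested that a general trade-off might lie behind it.

Here such a trade-off is proved. A quality constraint is a condition, subject to simple closure properties, on the arguments at which a hypothesis is correct, wrong or undefined. Suppose one constraint tolerates errors on unseen data, and a second is monotone, i.e. preserved under extension or under restriction of hypotheses. Then inclusion of the first inference class in the second is equivalent to an explicit inclusion between sets of words. The same criterion governs classical learning and uniform learning of singleton classes, and it is decidable for finite-state constraints. Every non-vacuous monotone constraint costs learning power. For constraints independent of the amount of data seen, monotone or not, classical inclusion holds iff hypotheses can be repaired one at a time by deleting values. Without monotonicity, inclusion is undecidable even for finite-state constraints.

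## 1 Introduction

In Gold's model [10] a learner receives the values of a recursive function one after another, and its hypotheses must converge to a program for that function. The hypotheses returned on the way are unconstrained. A large part of inductive inference asks what it costs to constrain them. A hypothesis may be required to reproduce the data (consistency), not to contradict them (conformity), to be total, or to be refutable whenever it is wrong (convergent incorrectness). Each demand reduces the learning power, cf. [3,4,8,9,11,14]. Later variants, such as consistency with delay [1], have received diagonal arguments of their own; see the survey [15].

Zilles [16] carried this hierarchy over to uniform learning, where the strategy also receives a description of the target class. She showed that descriptions of singleton classes already separate the criteria. From the recurrence of the hierarchy she conjectured a general trade-off between the quality of hypotheses and learning power. She also distinguished constraints which depend on the data seen from those which do not. The present paper gives the conjecture a precise form and determines how far it holds.

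A hypothesis and a target function determine a *pattern*, the infinite word recording where the hypothesis is correct, wrong or undefined. A quality constraint consists of a set of admissible patterns and a decidable set of admissible patterns on the data seen so far. Apart from simple closure properties, these sets are arbitrary. A constraint is *monotone* if it survives extending the hypothesis, or if it survives restricting it. It is *tolerant* if an admissible pattern on the seen data stays admissible when all unseen values are wrong. All constraints named above have both properties.

The main result, Theorem 9, says exactly when learners meeting a tolerant constraint can be replaced by learners meeting a monotone one. The condition concerns sets of words and mentions no learners. If it holds, one fixed simulation works. If it fails, the classes are separated by a learner with one mind change, and in uniform learning by descriptions of singletons. The known relations among the quality criteria are instances, and a finite-state instance can be settled by an algorithm. Theorem 12 treats monotone constraints for behaviourally correct learners. It also identifies those under which syntactic convergence is free.

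Without monotonicity some constraints cost nothing. For constraints independent of the data seen, Theorem 14 shows that this has a single cause: in the classical model, every possible simulation can be replaced by one that deletes values from individual hypotheses. If the description prescribes the hypothesis space, even this is impossible, and every realizable difference between such constraints counts (Theorem 15). Finally, Theorem 16 shows that no decidable criterion covers all finite-state constraints.

The diagonal arguments for Theorem 9 abstract from those of Zilles [16, Theorem 24], which build on the classical separations in [8,14]. The test classes are self-describing in the manner of [2,4,7]. The idea that one self-learning class can witness all separations from a given criterion is due to Case and Kötzing [6]. For language learning, complete maps of finite lists of restrictions are known, e.g. [12]. The results below concern uncountably many criteria of function learning at once.

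## 2 Preliminaries

### 2.1 Notations

For recursion theory see [13]. A *recursive* function is a total partial-recursive function on ℕ. Partial functions are identified with their graphs, and strings with functions on initial segments of ℕ. Juxtaposition denotes concatenation, and f[n] is the string f(0)…f(n). The symbol ⊂ denotes proper inclusion. A *limit recursive* function is the pointwise limit of a recursive sequence of functions.

Fix an acceptable numbering τ. Let τ_{e,s} be the finite part of τ_e enumerated within s steps. Fix also a three-place acceptable numbering φ, so that φ^0, φ^1, … lists all numberings. As in [16], the number d *describes* the *recursive core*

R_d = {φ^d_i | i ∈ ℕ, φ^d_i is total}.

### 2.2 Hierarchy of learning classes

A learner is a partial-recursive function on strings. Unless stated otherwise, its hypotheses are τ-programs.

**Definition 1** A learner S *Bc-identifies* a recursive function f if S(f[n]) is defined for all n and is a program for f for almost all n. It *Ex-identifies* f if, in addition, the sequence of hypotheses converges. For a criterion I, the symbol I also denotes the collection of all classes whose members are I-identified by a single learner.

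**Definition 2** [16] A set D ⊆ ℕ belongs to UniI if there is a two-place partial-recursive function S such that, for each d ∈ D, the learner S_d I-identifies all members of R_d. It belongs to resUniI if this can be done with the hypotheses of S_d read as φ^d-programs. The suffix [1] restricts these collections to sets of descriptions of singleton cores.

The criteria Total, Cons, Conf and Cex add to Ex the four demands named in the introduction; Table 1 below defines them. The following facts are not used in the proofs.

**Theorem 3** [2–4,8,11,14,16] Total ⊂ Cons ⊂ Conf ⊂ Ex ⊂ Bc and Total ⊂ Cex ⊂ Ex. The class Cex is incomparable with Cons and with Conf. The same relations hold among the classes UniI[1].

## 3 The model of quality constraints

### 3.1 Definitions

Let Σ = {c, w, u}. For a partial function h and a total function f, the *pattern* pat(h,f) ∈ Σ^ω has at position x the letter

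- c, if h(x) = f(x);
- w, if h(x) is defined and differs from f(x);
- u, if h(x) is undefined.

For a string ρ, the finite word pat(h,ρ) is defined likewise and has the length of ρ. An infinite word is *realizable* if it equals pat(h,f) for some partial-recursive h and recursive f.

Write α ⊑ β if β results from α by replacing some letters u by c or w. Thus h ⊆ h′ implies pat(h,f) ⊑ pat(h′,f).

**Definition 4** A *quality constraint* is a pair Q = (P,L) with P ⊆ Σ^ω and L ⊆ Σ\* such that:

1. P contains every word without u;
2. L is decidable, contains the empty word, and is closed under prefixes;
3. cα ∈ P iff α ∈ P, and cγ ∈ L iff γ ∈ L.

A hypothesis e returned on f[n] *meets* Q if pat(τ_e,f) ∈ P and pat(τ_e,f[n]) ∈ L. The criteria Ex_Q and Bc_Q add to Ex and Bc the demand that all hypotheses on the target function meet Q.

In restricted uniform learning, φ^d_e takes the place of τ_e. Condition 3 says that a correct initial segment is irrelevant to quality. Conditions 1–3 ensure that the *default hypothesis*, a program for f[n]0^∞, meets every constraint.

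**Definition 5** The constraint Q = (P,L) is

- *information-independent* if L = Σ\*; then P is written for Q;
- *ascending* if P and L are closed upwards under ⊑;
- *descending* if P and L are closed downwards under ⊑, which forces P = Σ^ω;
- *monotone* if it is ascending or descending;
- *tolerant* if γw^ω ∈ P for every γ ∈ L;
- *finite-state* if P is accepted by a Büchi automaton and L by a finite automaton.

Moreover let

L^♯ = {γ ∈ L | β ⊑ γ for some β ∈ L containing no w}.

The set L^♯ has the following meaning. A learner may run a hypothesis until the values obtained so far form an admissible pattern. The words in L^♯ are the final patterns it may be left with if no error has appeared by then.

Let P_Cex consist of the words which contain a w or contain no u. Table 1 lists the familiar criteria, together with consistency and conformity with delay δ. All of them are tolerant and finite-state.

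| Criterion | P | L | L^♯ | Type |
|---|---|---|---|---|
| Ex | Σ^ω | Σ\* | L | both |
| Total | {c,w}^ω | {c,w}\* | c\* | ascending |
| Cex | P_Cex | Σ\* | L | ascending |
| Cons | Σ^ω | c\* | L | ascending |
| Cons^δ | Σ^ω | c\*Σ^{≤δ} | L | ascending |
| Conf | Σ^ω | {c,u}\* | L | descending |
| Conf^δ | Σ^ω | {c,u}\*Σ^{≤δ} | L | descending |

Table 1. Inference criteria as quality constraints.

### 3.2 Helpful results

Define a learner T as follows. As long as f(1),…,f(n) are even, T(f[n]) = f(0). Otherwise let x ≥ 1 be least with f(x) odd, say f(x) = 2a+1. Then T returns a program for f[x]τ_a, computed from f[x]. If this program is correct, f is said to be *announced at x*.

The *test class* U_Q consists of all recursive functions which T Ex_Q-identifies. Thus U_Q ∈ Ex_Q, with at most one mind change.

**Lemma 6** Let f be recursive and H = τ_{f(0)}. Then f ∈ U_Q in each of the following cases.

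1. f = H, and f(x) is even for all x ≥ 1.
2. f is announced at x, pat(H,f) ∈ P, and pat(H,f[x−1]) ∈ L.

*Proof.* Correct hypotheses meet Q. In the second case the only other hypothesis is f(0). It is returned on f[0],…,f[x−1], and L is closed under prefixes. □

**Definition 7** A class U *defeats* a criterion I if for every two-place partial-recursive S there are d and f ∈ U such that R_d = {f} and S_d does not I-identify f.

Suppose U ∈ J defeats I. Considering learners which ignore d gives U ∉ I. Moreover the set of all descriptions of singleton subclasses of U belongs to UniJ[1] but not to UniI[1]. So one argument yields both the classical and the uniform separation.

The diagonal arguments share the following scheme.

*Construction scheme.* Given S and numbers z and d, a partial function H and a numbering ψ are enumerated in stages. At the beginning of a stage, H is a string σ of length ℓ, with σ(0) = z and all other entries even. Initially ℓ = 1. Within a stage, e denotes S_d(σ), which may be undefined.

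A stage consists of finitely many *phases*. Each phase has a *candidate*, a recursive function extending σ whose program is known when the phase begins. A phase proceeds in rounds. In each round finitely many even values may be added to H, and the computations being waited for are dovetailed for one more step.

A stage is *completed* by extending H, with even values, to a string σ′ longer than σ such that e is defined and one of the following holds.

(M) S_d(ρ) is defined and differs from e for some ρ with σ ⊆ ρ ⊆ σ′.

(E) τ_e(x) is defined and differs from σ′(x) for some x < |σ′|.

The next stage then begins with σ′.

Say that τ_e *overtakes* H if a pair in τ_e is found which is not in the part of H enumerated so far. The stage can then be completed by (E), since H either contradicts this pair already or can be made to do so. If a phase waits for this event forever, then e is undefined or τ_e ⊆ H.

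The function ψ_0 is the union of the strings σ of all stages. For j ≥ 1, the function ψ_j receives one further value of the candidate of the j-th phase of the construction in each round of that phase. By the recursion theorem, applied first to z with parameter d and then to d, choose z and d such that τ_z = H and φ^d = ψ.

*End of scheme*

**Lemma 8** In a construction of this form the following holds.

1. If some phase lasts forever, R_d consists of its candidate alone.
2. If all stages are completed, then R_d = {H}, H ∈ U_Q for every Q, and S_d does not Ex-identify H. If they are all completed by (E), then S_d does not Bc-identify H either.

*Proof.* For j ≥ 1, ψ_j is total iff phase j is reached and lasts forever. The function ψ_0 is total iff all stages are completed. In that case it equals H, and Lemma 6.1 applies. Each stage then supplies a mind change or a wrong hypothesis on an initial segment of H extending its string σ. These strings grow without bound. □

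Hence, to prove that U_Q defeats Ex_{Q′}, it suffices to design one stage with the following property: whenever a phase lasts forever, its candidate belongs to U_Q and is not Ex_{Q′}-identified by S_d.

## 4 Hierarchies of quality constraints

### 4.1 Monotone constraints

**Theorem 9** Let Q = (P,L) and Q′ = (P′,L′) be quality constraints, with Q′ monotone. Assume that Q is tolerant or that Q′ is information-independent. Then the following are equivalent.

1. Ex_Q ⊆ Ex_{Q′}.
2. UniEx_Q ⊆ UniEx_{Q′}.
3. UniEx_Q[1] ⊆ UniEx_{Q′}[1].
4. For ascending Q′: every realizable word in P belongs to P′, and L^♯ ⊆ L′. For descending Q′: every word in L^♯ without u belongs to L′.

If these conditions fail, U_Q defeats Ex_{Q′}.

*Proof.* Since 2 implies 3, two claims suffice.

*Claim A.* If 4 holds, every learner S can be transformed effectively into a learner which Ex_{Q′}-identifies all functions Ex_Q-identified by S.

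*Claim B.* If 4 fails, U_Q defeats Ex_{Q′}.

*ad A.* For x in the domain of τ_e, let t_e(x) be the least s such that τ_{e,s}(x) is defined. Let r(e) be a program for the restriction of τ_e to those x for which τ_e is defined on all of 0,…,t_e(x). If τ_e is total, then τ_{r(e)} = τ_e.

On input f[n] the new learner computes e = S(f[n]). It searches for the least s ≥ n such that β = pat(τ_{e,s},f[n]) contains a w or belongs to L. If β contains a w, it returns the default hypothesis. Otherwise it returns e for ascending Q′, and r(e) for descending Q′.

Suppose S Ex_Q-identifies f. Then γ = pat(τ_e,f[n]) belongs to L, so the search terminates. Once e is the final hypothesis of S, no w can occur. Hence the new learner converges to a program for f.

It remains to check the hypotheses other than the default one. For these, β ∈ L contains no w and β ⊑ γ, so γ ∈ L^♯. For ascending Q′, condition 4 now shows that e meets Q′.

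For descending Q′ we have P′ = Σ^ω. Let γ′ = pat(τ_{r(e)},f[n]), so that γ′ ⊑ γ.

- If γ′ contains no w, then γ′ ⊑ c^{n+1} ∈ L′, hence γ′ ∈ L′.
- If γ′ has a w at x, then t_e(x) > s ≥ n, because β has no w. By the definition of r(e), τ_e is defined on 0,…,n. Thus γ contains no u. Condition 4 gives γ ∈ L′, hence γ′ ∈ L′.

*ad B.* Use the construction scheme. There are two ways in which 4 can fail.

*Case 1.* Q′ is ascending, and α = pat(h,g) ∈ P∖P′ for some partial-recursive h and recursive g.

The word α contains a u. Let m be its first position not carrying c. The stage has one phase. Its candidate f extends σ and satisfies f(ℓ+x) = 2g(x) for x ≠ m. At ℓ+m it takes an odd value which announces the remaining values. Enumerate H(ℓ+x) = 2h(x), and complete the stage if τ_e overtakes H.

If the phase lasts forever, then pat(H,f) = c^ℓα ∈ P, and all letters before the announcement are c. So f ∈ U_Q by Lemma 6.2. Either S_d(σ) is undefined, or τ_e ⊆ H. In the latter case pat(τ_e,f) ⊑ c^ℓα. As c^ℓα ∉ P′ and P′ is closed upwards, e does not meet Q′.

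*Case 2.* There are β ⊑ γ, both in L, such that β contains no w and γ ∉ L′. If Q′ is descending, γ moreover contains no u.

Here L′ ≠ Σ\*, so Q is tolerant. Let k = |γ|, and define

ρ = σ0^k, f = ρ(2a+1)2^∞,

where τ_a is the constant function 2^∞. Thus f is announced at ℓ+k. In every round of every phase of this stage, H is set to 0 on the next argument x ≥ ℓ+k.

If the stage is never completed, H is therefore defined and differs from f on all these arguments. If in addition pat(H,ρ) ends up as c^ℓβ or c^ℓγ, then tolerance and Lemma 6.2 give f ∈ U_Q.

*Phase 1*, with candidate f. Put H(ℓ+i) = 0 for all i with β(i) = c. Wait until both e and S_d(ρ) are defined. If the phase lasts forever, S_d is undefined on an initial segment of f ∈ U_Q.

If S_d(ρ) ≠ e, fill the gaps of H with zeros and complete the stage by (M).

If S_d(ρ) = e, put H(ℓ+i) = 0 where γ(i) = c, and H(ℓ+i) = 2 where γ(i) = w. This is possible since β ⊑ γ. Now pat(H,ρ) = c^ℓγ. Go to Phase 2.

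*Phase 2 for ascending Q′*, with candidate f. Complete the stage if τ_e overtakes H.

If the phase lasts forever, then pat(τ_e,ρ) ⊑ c^ℓγ ∉ L′. Hence the hypothesis S_d(ρ) = e does not meet Q′ on f ∈ U_Q.

*Phase 2 for descending Q′*. Now H is defined below ℓ+k. The candidate is g = H[ℓ+k−1]0^∞. Wait for one of two events.

- S_d returns a value other than e on an initial segment of g extending σ. Then complete the stage along g by (M).
- τ_e is found to be defined on all x < ℓ+k. If one of these values differs from H, complete the stage by (E). Otherwise go to Phase 3.

If the phase lasts forever, then g = H ∈ U_Q. On g, the learner S_d is somewhere undefined or converges to the non-total hypothesis e.

*Phase 3*, with candidate f, lasts forever. Here f ∈ U_Q and pat(τ_e,ρ) = c^ℓγ ∉ L′. Again S_d(ρ) does not meet Q′.

By Lemma 8 this proves Claim B. □

The relations among Ex, Total, Cex, Cons and Conf in Theorem 3 can be read off Table 1. For instance, Total ⊆ Cons holds because L^♯ = c\* for Total, and the word w separates Cex from Conf. The table also gives the delay hierarchy of [1] and its interaction with conformity: Cons^δ ⊆ Conf^ε iff δ ≤ ε, whereas Conf ⊈ Cons^δ for every δ.

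Call a constraint *vacuous* if L = Σ\* and P contains all realizable words.

**Corollary 10**

1. If Q′ is monotone and not vacuous, then Ex_{Q′} ⊂ Ex and UniEx_{Q′}[1] ⊂ UniEx[1]. Some class learnable with one mind change lies outside Ex_{Q′}.
2. For ascending information-independent constraints, Ex_P ⊆ Ex_{P′} iff every realizable word in P belongs to P′. The power set of ℕ, ordered by inclusion, embeds into the inference classes between Total and Ex.

*Proof.* *ad 1.* Apply Theorem 9 to Q = (Σ^ω,Σ\*), for which L^♯ = Σ\*. A descending L′ containing all words without u equals Σ\*. So condition 4 holds only for vacuous Q′.

*ad 2.* The equivalence is a case of Theorem 9. For A ⊆ ℕ, let P_A consist of the words with at most one u, and the words with exactly two letters u whose distance is a+1 for some a ∈ A. These constraints are ascending, and Ex_{P_A} ⊆ Ex_{P_B} iff A ⊆ B. □

**Corollary 11** For finite-state constraints satisfying the assumptions of Theorem 9, the inclusions in that theorem are decidable from the automata.

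*Proof.* A finite automaton for L^♯ guesses β while reading γ. By Büchi [5], the language P∖P′ is effectively ω-regular, its emptiness is decidable, and if non-empty it contains an ultimately periodic word. Such a word is realizable. So condition 4 is decidable. □

### 4.2 Behaviourally correct learning

If syntactic convergence is dropped, the demands on the seen data lose their force. The other demands keep it.

**Theorem 12** Let Q = (P,L) and Q′ = (P′,L′) be monotone.

1. Bc_Q = Bc_P, and likewise in uniform learning.
2. If every realizable word in P belongs to P′, then Bc_Q ⊆ Bc_{Q′} and UniBc_Q ⊆ UniBc_{Q′}. Otherwise U_Q, which belongs even to Ex_Q, defeats Bc_{Q′}.
3. If P ⊆ P_Cex, then Bc_Q = Ex_P. Otherwise some class in Bc_Q defeats Ex.

*Proof.* Both P and P′ are closed upwards, since a descending constraint admits all infinite words.

*ad 1.* Replace a hypothesis e on f[n] by the following program. It takes the values f[n] on 0,…,n and copies τ_e on larger arguments. If it discovers that τ_e contradicts f[n], it fills all remaining gaps with zeros.

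The new hypothesis has the pattern c^{n+1} on f[n]. It is total or extends τ_e, and it is correct if e is. So it meets Q whenever e meets P.

*ad 2.* The inclusions follow from 1. Otherwise use Case 1 in the proof of Theorem 9. It completes stages by (E) only, so Lemma 8 applies to Bc.

*ad 3.* Let P ⊆ P_Cex. A Bc_P-learner S is simulated by the usual conservative strategy. It starts with S(f[0]) and keeps its hypothesis j on f[n] unless τ_{j,n} contradicts f[n], in which case it adopts S(f[n]). Every wrong hypothesis has a w in its pattern and is eventually given up. Almost all hypotheses of S are correct, so the strategy converges to a correct one. All its hypotheses meet P. With 1 this gives Bc_Q = Ex_P.

Now let P contain a word with a u and no w. By upward closure and Definition 4.3, P contains all words c^j u c^ω. Following Case and Smith [7], let V consist of the recursive f such that τ_{f(0)} ⊆ f and τ_{f(0)} is undefined on at most one argument. Returning a program for τ_{f(0)} ∪ f[n] shows V ∈ Bc_Q.

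To see that V defeats Ex, use one phase with candidate σ0^∞. Set H to 0 on ℓ+1, ℓ+2, … in turn. Wait until S_d changes its mind along the candidate after σ, or until τ_e(ℓ) is defined. In either event a suitable even value at ℓ allows the stage to be completed. If the phase lasts forever, its candidate is in V and is not Ex-identified. If all stages are completed, H ∈ V and Lemma 8 applies. □

Thus the gap between Ex and Bc opens as soon as a hypothesis may leave a single value undefined without making any error.

### 4.3 Constraints without monotonicity

Corollary 10 fails for arbitrary constraints. The demand that each hypothesis be total or a finite string costs nothing, since a hypothesis can be cut off at its first undefined value. For information-independent constraints, deletions of this kind account for all classical inclusions.

**Definition 13** A *repair* of P into P′ is a pair (b,r) of limit recursive functions such that for every i:

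(R1) τ_{r(i)} ⊆ τ_i, with equality if τ_i is total;

(R2) for every recursive f, if pat(τ_i,f) belongs to P and begins with c^{b(i)}, then pat(τ_{r(i)},f) ∈ P′.

A repair treats each program by itself and receives neither the learner nor the data.

**Theorem 14** For arbitrary information-independent constraints P and P′ the following are equivalent.

1. Ex_P ⊆ Ex_{P′}.
2. U_P ∈ Ex_{P′}.
3. There is a repair of P into P′.

If they hold, then also UniEx_P ⊆ UniEx_{P′}.

*Proof.* Clearly 1 implies 2.

*2 implies 3.* Let M be an Ex_{P′}-learner for U_P. Given i, run the construction scheme with M in place of S_d. Candidates and ψ are not needed. The number z with τ_z = H is obtained effectively from i.

In each stage enumerate H(x) = 2τ_i(x) for x ≥ ℓ. Complete the stage by (E) if τ_e overtakes H. Complete it by (M) if M is found to return a value other than e on an initial segment of H extending σ.

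If all stages were completed, M would fail on H ∈ U_P, as in Lemma 8. So there is a last stage, and its string σ is a limit recursive function of i. Let b(i) = ℓ = |σ|. Let r(i) be a program, computed from i and σ, for the restriction of τ_i to the domain of τ_{M(σ)}. This restriction is empty if M(σ) is undefined.

*ad (R1).* If τ_i is total, then H is total and belongs to U_P. The learner M makes no mind change on H after σ. Hence τ_{M(σ)} = H is total, and τ_{r(i)} = τ_i.

*ad (R2).* Let α = pat(τ_i,f) belong to P and begin with c^ℓ. If α = c^ω, use (R1). Otherwise let x ≥ ℓ be its first position not carrying c. Let f\* extend σ, take the value 2f(y) at each y ≥ ℓ other than x, and be announced at x.

Then pat(H,f\*) = α, so f\* ∈ U_P. Consequently e = M(σ) is defined and pat(τ_e,f\*) ∈ P′. Since the stage is never completed, τ_e ⊆ H. Thus pat(τ_e,f\*) arises from α by writing u at all positions outside the domain of τ_e. This word is pat(τ_{r(i)},f).

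*3 implies 1 and the uniform inclusion.* Let (b_s,r_s) be a recursive approximation of the repair. Define a program j(i,t) as follows. It enumerates τ_{r_t(i)} until an s > t is found with (b_s(i),r_s(i)) ≠ (b_t(i),r_t(i)). If this happens, it fills all gaps with zeros.

Given a learner S, compute i = S(f[n]) on input f[n]. Let t ≤ n be least such that (b_s(i),r_s(i)) is constant for t ≤ s ≤ n. If b_n(i) ≤ n+1, and τ_{i,n} is defined and agrees with f below b_n(i), return j(i,t). Otherwise return the default hypothesis.

Suppose S Ex_P-identifies f. If the approximation for i changes after t, the hypothesis j(i,t) is total. If it does not, j(i,t) computes τ_{r(i)}, and (R2) applies. So all hypotheses meet P′.

When i is the final hypothesis of S and n is large, t is constant and the agreement test succeeds. The new learner then converges to a program for τ_{r(i)} = f. The transformation is effective in S. □

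The choice of hypothesis spaces now has a simple effect. In the extended model of [16], where hypothesis spaces may be chosen freely for each description, Total and Ex coincide on finite cores [16, Theorem 30]. Hence all information-independent constraints coincide there. In the restricted model the opposite happens.

**Theorem 15** For arbitrary information-independent constraints P and P′, each of the inclusions resUniEx_P ⊆ resUniEx_{P′} and resUniEx_P[1] ⊆ resUniEx_{P′}[1] holds iff every realizable word in P belongs to P′.

*Proof.* Sufficiency is immediate. Let α = pat(h,g) ∈ P∖P′, with h partial-recursive and g recursive. Then h is not total. Given S, use the stages from Case 1 of Theorem 9 with three changes.

- Put z = 0, and let ψ_0 be all of H.
- The candidate of stage j takes the odd value 2j+1 in place of the announcement.
- The stage ends as soon as S_d(σ) is found to be defined and different from 0. Then H is extended by zeros to a longer string.

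Choose d with φ^d = ψ.

If all stages end, then R_d = {H}. On H, the learner S_d infinitely often returns the index of a finite function.

If stage j lasts forever, then H is not total, and R_d consists of the candidate f = ψ_j. Moreover pat(H,f) = c^ℓα. The hypothesis S_d(σ) is undefined or equals 0, which does not meet P′.

Now consider the learner which returns 0 until it sees an odd value 2j+1, and j from then on. In both cases it Ex_P-identifies R_d with respect to φ^d. So the set of these descriptions d, taken over all S, belongs to resUniEx_P[1] but not to resUniEx_{P′}[1]. □

Theorem 14 characterizes inclusion but does not decide it. This cannot be improved.

**Theorem 16** From a Turing machine Z one can compute Büchi automata for information-independent constraints P and P′ with the following property. Each of the inclusions

Ex_P ⊆ Ex_{P′}, UniEx_P ⊆ UniEx_{P′}, UniEx_P[1] ⊆ UniEx_{P′}[1]

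holds iff Z does not halt on the empty input.

*Proof.* The idea is that the given hypothesis opens a table row by row, and the repaired hypothesis must fill it with the computation of Z. An automaton can inspect only the last two rows. This suffices because entries cannot be withdrawn.

Assume that Z has a one-way infinite tape and does not start in a halting state. Write configurations on n tape squares as words in Γ^n, where each letter records a tape symbol and possibly a state. Let next: Γ^n → Γ^n perform one step; a head leaving the n squares disappears. Each letter of next(C) is determined by the letters of C at the same and the adjacent places. Let C_0 be the initial configuration and C_{t+1} = next(C_t). Then Z halts iff, for some n and t ≥ 1, the word C_t contains a halting state.

*Boards.* A *board* is a non-empty sequence of columns, each a sequence of cells. Each cell is open or closed. In every column the open cells form an initial segment of length at least 2, and these lengths all have the same parity.

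List the cells column by column. The last cell has type 3, the last cell of any other column has type 2, and the remaining cells have type 1. The *label* of a cell consists of its type and of whether it is open. Code the six labels by distinct words λ ∈ {c,w}^3.

The *word* of a cell is w λ θ c^{|Γ|}, where θ ∈ {c,u}^4. Among the first three letters of θ, exactly the one indexed by the type is c. The fourth letter is c iff the cell is open.

Let P consist of the words without u and the words

c^j u^4 (the words of the cells of a board) u^ω.  (1)

An *answer* to a cell is a word w λ θ′ ξ. Here λ codes the label of the cell, θ′ ∈ Σ^4 is arbitrary, and ξ ∈ {c,u}^{|Γ|}. For a closed cell, ξ contains no c. For an open cell it contains exactly one, which selects a letter of Γ.

Given answers to all cells of a board, let C and C⁺ be the words formed by the letters in the second-last and in the last open cells of the columns. The answers are *valid* if

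(i) C⁺ = next(C);

(ii) C⁺ contains no halting state;

(iii) C = C_0 in case every column has exactly two open cells.

Let P′ consist of the words without u and the words

c^j u^4 (valid answers to the cells of a board) u^ω.

Both sets are quality constraints. They are effectively ω-regular, since an automaton need only remember a parity, a few flags, and the last two letters of three successive columns.

*Claim A.* If Z does not halt, there is a repair of P into P′.

*Claim B.* If Z halts, U_P defeats Ex_{P′}.

By Theorem 14 and the remark after Definition 7, these claims prove the theorem.

*ad A.* Put b(i) = 0. The program r(i) watches the sets D_s = dom τ_{i,s} and *releases* arguments, on which it copies τ_i. It releases x as soon as 0,…,x all belong to D_s. This ensures (R1).

Call s a *board time* if D_s is the set of positions not carrying u in a word (1). The set D_s then determines the offset j and the board.

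Consider board times s < s′ with offsets j and j′. The four positions j′,…,j′+3 are missing from D_{s′}, hence from D_s. The words of the cells never contain four consecutive letters u, and they begin and end with other letters. This leaves two possibilities.

- The earlier board lies entirely below j′. Then all of it has been released by time s′.
- j′ = j. As each cell has exactly one type position in the domain, corresponding cells have the same type. So the boards have the same columns, and open cells remain open.

At a board time, release the positions of wλ in every cell. Also release one position of ξ in each open cell not yet answered, as follows.

At the first board time with a given offset, make the last two open cells of the columns show (C_0,C_1). Suppose at a later board time with this offset they have so far shown (C_t,C_{t+1}). The numbers of newly opened cells in the columns all have the same parity.

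- If these numbers are even, each column has no new cell or at least two. Show (C_t,C_{t+1}) again.
- If they are odd, show (C_{t+1},C_{t+2}). A column with just one new cell already has the required letter in its second-last open cell.

Other new open cells receive arbitrary letters. Conditions (i) and (iii) hold by construction, and (ii) holds because Z does not halt.

Now let pat(τ_i,f) ∈ P. If this word contains no u, then τ_{r(i)} = τ_i. Otherwise it has the form (1), and D_s is eventually constant. The released positions then form the initial c^j and valid answers to the final board. This proves (R2).

*ad B.* Fix n and t ≥ 1 such that C_t contains a halting state. For 0 ≤ i < t, let B_i be the board with n columns of t+1 cells, of which i+2 are open in each column. Let α_i be the word (1) for B_i with offset ℓ. A stage has phases i = 0,…,t−1.

In phase i, extend H by zeros so that its domain is the set of positions not carrying u in α_i. These sets increase with i. The candidate f_i extends σ and is announced at ℓ. Beyond ℓ it has the value 2 where α_i has w, and 0 elsewhere. Thus pat(H,f_i) = α_i, and f_i ∈ U_P if the phase lasts forever.

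Enumerate τ_e, continuing from one phase to the next. Complete the stage if τ_e overtakes H. Otherwise pass to the next phase as soon as the finite part of τ_e obtained so far has a pattern in P′ with respect to f_i. This test is effective, since the pattern is a known finite word followed by u^ω.

If the phase lasts forever, then e is undefined or τ_e is a subfunction of the finite function H. In the latter case all of τ_e is eventually obtained, so pat(τ_e,f_i) ∉ P′. Either way S_d fails on f_i.

It remains to show that the test never succeeds in phase t−1. Suppose it succeeds in phase i with a pattern α′ ⊑ α_i. As α′ contains a u, it begins with c^j u^4 w for some j. Position ℓ carries u, so j ≤ ℓ. The first w of α_i is at ℓ+4, so j ≥ ℓ.

Hence the cells of α′ and α_i are aligned. The labels in α′ contain no u, so they agree with those in α_i up to and including the cell of type 3. Thus α′ consists of valid answers to B_i.

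A letter selected in one phase remains selected in later phases, because the enumerated part of τ_e only grows. By (iii), (i) and induction, the last two open cells of the columns show (C_i,C_{i+1}) in phase i. For i = t−1 this contradicts (ii). Lemma 8 now yields Claim B. □

In particular, the true inclusions between finite-state constraints are not recursively enumerable. Every sound, recursively axiomatized theory containing arithmetic fails to prove one of them.

## 5 Conclusion

The trade-off suggested in [16] holds in an exact form. Every non-vacuous monotone constraint costs learning power. When a tolerant constraint is compared with a monotone one, the outcome can be read off their sets of patterns, and it is the same in classical learning as in uniform learning of singleton classes. For information-independent constraints, classical inclusion amounts to the existence of a repair. Prescribed hypothesis spaces allow no repair, while freely chosen ones make repairs unnecessary on finite cores. Outside the monotone case, comparison is undecidable already for finite-state constraints.

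Several questions are not settled here. Theorem 9 needs tolerance when the second constraint depends on the data seen, and Theorems 14 and 15 do not cover such constraints. Bounds on the number of mind changes have not been imposed on the simulating learner. With such bounds the default hypothesis is no longer free, so a different criterion is to be expected.
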